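\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Solution Existence for Finite Horizon Optimal Economic Growth Problems without Concavity of the Utility Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
V.~T.~Huong proved that the finite horizon optimal economic growth problem has a global solution if the utility function is continuous and concave and the per capita production function $\phi$ is continuous and grows at most linearly. Among such $\phi$, we determine those for which the concavity of the utility can be dropped. Let $\sigma>0$ be the growth rate of labor and $\lambda\ge0$ the discount rate. A solution exists for all continuous utilities, initial capitals and horizons if and only if $(0,\infty)$ splits into three consecutive, possibly empty, intervals on which, respectively, $\phi$ is nonincreasing, $\phi(k)\le\sigma k$, and $\phi(k)-(\sigma+\lambda)k$ is nondecreasing. For every other $\phi$ we construct a problem with a strictly increasing utility and no solution. The AK function $\phi(k)=Ak$ fails the criterion exactly when $\sigma<A<\sigma+\lambda$. For $\phi(k)=Ak^\alpha$ with $0<\alpha<1$ and the utility $c^\beta$ with $\beta>1$, we compute the longest horizon for which a solution exists.
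\end{abstract}

\section{Introduction}

In the optimal economic growth problem, which goes back to Ramsey \cite{Ramsey}, a planner divides output between consumption and saving. The data are a \emph{per capita production function} $\phi$, a \emph{utility function} $\omega$, a growth rate of labor $\sigma>0$, and a discount rate $\lambda\ge0$. For finite horizons, Huong \cite[Theorem~3.1]{Huong} obtained a global solution when both functions are continuous, $\phi$ grows at most linearly, and $\omega$ is concave. Models with AK production and concave power utilities were studied further in \cite{HYY1,HYY2}.

Concavity of $\omega$ excludes, for instance, preferences with an aspiration level of consumption. Without it the planner may gain by switching ever faster between two levels of consumption, so that no policy is optimal. This \emph{chattering} is well known in economics; see Davidson and Harris \cite{DH} and Romer \cite{Romer}. On the other hand, the theorems of Neustadt \cite{Neustadt} and of Cellina and Colombo \cite{CC} show that some problems need no convexity in the control. They do not cover the growth problem even for linear $\phi$, because consumption cannot exceed the current output, and this bound depends on the state.

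The closest earlier results concern scalar autonomous integrals. Fusco, Marcellini and Ornelas \cite{FMO} gave existence theorems based on convexity at zero velocity, and Celada and Perrotta \cite{CP} treated more general nonconvex integrands. Cupini, Guidorzi and Marcelli \cite{CGM} and Marcelli \cite{Marcelli} derived nonexistence and existence criteria from DuBois-Reymond conditions. These papers deal with undiscounted integrals having both endpoints fixed.

This paper finds exactly how far the concavity assumption of \cite{Huong} can be removed by restricting the technology. Let $\phi$ be continuous with at most linear growth. We prove in Theorem~\ref{main} that a global solution exists for all continuous utilities, initial capitals and horizons if and only if the following condition holds:
\begin{itemize}
\item[(S)] \emph{There are $0\le a_1\le a_2\le\infty$ such that $\phi$ is nonincreasing on $(0,a_1)$, $\phi(k)\le\sigma k$ on $(a_1,a_2)$, and $\phi(k)-(\sigma+\lambda)k$ is nondecreasing on $(a_2,\infty)$.}
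\end{itemize}
No differentiability is assumed, and $\omega$ need not be monotone. Whenever (S) fails, an explicit piecewise power utility gives a counterexample. For the AK function the answer is not monotone in productivity: concavity is superfluous for $A\le\sigma$ and for $A\ge\sigma+\lambda$, but not in between. To our knowledge, these characterizations are new.

Several of our tools are borrowed. Obtaining a DuBois-Reymond condition from changes of time is classical (see \cite{AAB,CGM}). The special role of zero velocity and the use of small oscillations come from the literature on autonomous integrals cited above. The integration by parts in \eqref{parts} underlies the most rapid approach paths of Spence and Starrett \cite{SS}.

Section~2 describes the model and its relaxation. Section~3 contains the general existence and nonexistence theorems, and Section~4 treats the AK and Cobb--Douglas functions. Section~5 comments on the meaning and the scope of the results.

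\section{Preliminaries}

\subsection{The Optimal Economic Growth Model}

Fix $\sigma>0$ and $\lambda\ge0$. Throughout the paper we assume:
\begin{itemize}
\item[(H)] \emph{$\phi:\R_+\to\R_+$ and $\omega:\R_+\to\R$ are continuous, and $\limsup_{k\to\infty}\phi(k)/k<\infty$.}
\end{itemize}
The growth restriction is equivalent to condition $(\mathrm c_1)$ of \cite{Huong}. Given $k_0>0$ and $T>0$, the problem $(GP)$ is to maximize
\[
\int_0^T\omega\big[(1-s(t))\phi(x(t))\big]e^{-\lambda t}\,dt
\]
over absolutely continuous $x:[0,T]\to\R_+$ and measurable $s:[0,T]\to[0,1]$ with
\[
\dot x=s\phi(x)-\sigma x\quad\text{a.e.},\qquad x(0)=k_0 .
\]
Here $x$ is the capital-to-labor ratio and $s$ is the propensity to save. Another initial time would only multiply the objective by a positive constant. Put
\[
\rho=\sigma+\lambda,\qquad g(k)=\phi(k)-\sigma k,\qquad G(k)=\phi(k)-\rho k .
\]
When $g(k)\ge0$, it is the consumption that keeps capital at the level $k$.

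A \emph{trajectory} is an absolutely continuous $x\ge0$ with $x(0)=k_0$ and $-\sigma x\le\dot x\le g(x)$ a.e. Its consumption is $c_x=g(x)-\dot x\in[0,\phi(x)]$. Thus $(GP)$ amounts to maximizing
\[
I(x)=\int_0^Te^{-\lambda t}\omega(c_x)\,dt
\]
over trajectories. For each trajectory, $x(t)e^{\sigma t}$ is nondecreasing, so $x>0$. By (H) and Gronwall's inequality, the trajectories are uniformly bounded and uniformly Lipschitz.

Let $m$ be continuous on an interval containing the values of $x$, let $M$ be a primitive of $m$, and let $Q=mg-\lambda M$. Integration by parts gives
\begin{equation}\label{parts}
\int_{t_1}^{t_2}e^{-\lambda t}m(x)c_x\,dt
=e^{-\lambda t_1}M(x(t_1))-e^{-\lambda t_2}M(x(t_2))+\int_{t_1}^{t_2}e^{-\lambda t}Q(x)\,dt .
\end{equation}

\subsection{Filippov's Theorem and the Relaxed Problem}

Let $\Omega(k,\cdot)$ be the least concave majorant of $\omega$ on $[0,\phi(k)]$. Set
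\[
J(x)=\int_0^Te^{-\lambda t}\Omega(x,c_x)\,dt,\qquad R(k)=\Omega(k,g(k))\quad\text{if }g(k)\ge0 .
\]
Clearly $I\le J$. The part of $J(x)$ coming from a time interval is called the \emph{payoff} of $x$ on that interval. A \emph{rest} is a time interval of positive length on which $x$ is constant.

The function $s\mapsto\Omega(k,(1-s)\phi(k))$ is the least concave majorant of $s\mapsto\omega((1-s)\phi(k))$ on $[0,1]$. Taking this majorant is a nonexpansive map of $C[0,1]$ into itself. Hence $\Omega$ is jointly continuous.

If $\omega(c)<\Omega(k,c)$, let $c_-<c<c_+$ be the nearest points at which $\omega=\Omega(k,\cdot)$. They are semicontinuous, hence Borel, functions of $(k,c)$. On $[c_-,c_+]$ the function $\Omega(k,\cdot)$ agrees with an affine function $L$, and $L\ge\omega$ on $[0,\phi(k)]$. We call $L$ the \emph{chord} at $(k,c)$.

We need the following case of Filippov's theorem.

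\begin{theorem}[{\cite[Theorem~9.3.i and Section~9.5]{Cesari}; see \cite[Theorem~2.1]{Huong}}]
Let $f_0$ and $f$ be continuous on $[0,T]\times\R_+\times[0,1]$, with $|f(t,k,s)|\le C(1+k)$. Suppose that all the sets
\[
\{(z^0,z): z^0\ge f_0(t,k,s),\ z=f(t,k,s)\text{ for some }s\in[0,1]\}
\]
are convex. Then $\int_0^Tf_0(t,x,s)\,dt$ attains its minimum over the processes with $\dot x=f(t,x,s)$, $x(0)=k_0$, $x\ge0$, $s\in[0,1]$, provided that one such process exists.
\end{theorem}

Take $f=s\phi(k)-\sigma k$, which is affine in $s$, and $f_0=-e^{-\lambda t}\Omega(k,(1-s)\phi(k))$, which is convex in $s$. Since $s\equiv0$ is feasible, \emph{$J$ has a maximizer}.

\section{General Problems with Nonconcave Utility}

We first show that all chattering can be gathered at a single level of capital.

\begin{theorem}\label{onerest}
Under \textup{(H)}, $J$ has a maximizer $y$ such that $\omega(c_y)=\Omega(y,c_y)$ almost everywhere outside at most one rest.
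\end{theorem}

\begin{proof}
Let $x$ maximize $J$. Put $\ell=\Omega(x,c_x)$ and $E=\{t:\omega(c_x(t))<\ell(t)\}$. We may assume that $E$ has positive measure. For $t\in E$, let $L_t$ be the chord at $(x(t),c_x(t))$, with endpoints $c_\pm(t)$, and put $q(t)=L_t(g(x(t)))$. Set $q=0$ off $E$.

\emph{Step 1: changes of time.} For $t\in E$, the velocity $\dot x(t)$ is interior to
\[
V_t=[\,g(x(t))-c_+(t),\ g(x(t))-c_-(t)\,].
\]
So $\{w\ge0:\dot x(t)\in wV_t\}$ is a closed interval with endpoints $0\le w_-(t)<1<w_+(t)\le\infty$. If $w$ is a finite positive endpoint, then $g(x(t))-\dot x(t)/w\in\{c_-(t),c_+(t)\}$. If $w_+(t)=\infty$, then $0\in V_t$, whence $g(x(t))\ge0$ and $q(t)=R(x(t))$.

Call an integrable function $w$ \emph{admissible} if $w=1$ off $E$ and $w_-\le w\le w_+$ on $E$. Put $\theta(t)=\int_0^tw$ and define $y$ by $y(\theta(t))=x(t)$. Since $|\dot x|\le Cw$ for a constant $C$, the function $y$ is well defined and Lipschitz. We have $\dot y(\theta(t))=\dot x(t)/w(t)$ for a.e.\ $t$ with $w(t)>0$, and $\theta$ maps the set of all other $t$ to a null set. Therefore $y$ is a trajectory on $[0,\theta(T)]$. As $L_t$ is affine, a change of variables shows that its payoff is
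\begin{equation}\label{payoff}
\int_0^Te^{-\lambda\theta(t)}\big[\ell+(w-1)q\big]\,dt .
\end{equation}
(Where $w=0$ we have $\dot x=0$ and $\ell=q$, so the bracket vanishes.)

\emph{Step 2: a necessary condition.} Let
\[
E_n=\{t\in E: w_-\le1-1/n,\ w_+\ge1+1/n,\ |q|\le n\}.
\]
Let $h$ be bounded, measurable, zero off $E_n$, and of integral zero. For small $|\varepsilon|$, the function $w=1+\varepsilon h$ is admissible and $\theta(T)=T$. The derivative of \eqref{payoff} at $\varepsilon=0$ must vanish, so by Fubini's theorem
\[
\int_0^Th(t)\Big[e^{-\lambda t}q(t)-\lambda\int_t^Te^{-\lambda r}\ell(r)\,dr\Big]dt=0 .
\]
The sets $E_n$ increase to $E$. Hence the bracket equals a constant $C_0$ a.e.\ on $E$. The Lipschitz function $H(t)=e^{\lambda t}\big(C_0+\lambda\int_t^Te^{-\lambda r}\ell\,dr\big)$ thus satisfies
\[
H=q\ \text{ a.e.\ on }E,\qquad \dot H=\lambda(H-\ell)\ \text{ a.e.\ on }[0,T].
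\]

\emph{Step 3: invariance of the payoff.} For every admissible $w$,
\[
\frac d{dt}\big(e^{-\lambda\theta}H\big)=-\lambda e^{-\lambda\theta}\big[\ell+(w-1)q\big]\quad\text{a.e.}
\]
Suppose $\theta(T)=T$. If $\lambda>0$, then \eqref{payoff} equals $(H(0)-e^{-\lambda T}H(T))/\lambda$, whatever $w$ is. If $\lambda=0$, it equals $\int\ell+C_0\int(w-1)=\int\ell$. In both cases $J(y)=J(x)$.

This remains true if we also insert a rest of length $\Delta$ at a time $\bar t\in(0,T)$ with $H(\bar t)=R(x(\bar t))$, provided that $\int w+\Delta=T$. Indeed, $\theta$ now jumps by $\Delta$ at $\bar t$. For $\lambda>0$ the resulting jump of $e^{-\lambda\theta}H$ is $-\lambda$ times the payoff of the rest. For $\lambda=0$ the rest contributes $C_0\Delta$.

\emph{Step 4: choice of $w$.} Suppose that $w_+=\infty$ on a subset of $E$ of positive measure. Choose $\bar t\in(0,T)$ in this subset with $H(\bar t)=q(\bar t)=R(x(\bar t))$. Take $w=w_-$ on $E$, and insert at $\bar t$ a rest of length $\int_E(1-w_-)$.

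Otherwise $(w_+-w_-)\,dt$ is a nonatomic $\sigma$-finite measure on $E$ whose mass exceeds $\int_E(1-w_-)$. Choose $E'\subset E$ of mass exactly $\int_E(1-w_-)$. Take $w=w_+$ on $E'$ and $w=w_-$ on $E\setminus E'$, so that $\int w=T$.

In both cases $y$ maximizes $J$. Outside the inserted rest, its consumption is a.e.\ either that of $x$ at a time not in $E$, or an endpoint of a chord. There $\omega(c_y)=\Omega(y,c_y)$.
\end{proof}

The next lemma is evident for nondecreasing $\omega$. It allows us to dispense with monotonicity, and its proof uses the fact that the terminal capital is free.

\begin{lemma}\label{slope}
Suppose that a maximizer $x$ of $J$ has a rest $[t_1,t_2]$ at a level $k_*$ with $\omega(g(k_*))<R(k_*)$. Then the chord at $(k_*,g(k_*))$ has nonnegative slope.
\end{lemma}

\begin{proof}
Suppose that the slope is negative, and let $c_0$ maximize $\omega$ on $[0,\phi(k_*)]$. Then $\omega(c_0)\ge\omega(c_-)>R(k_*)$, while $\omega\le R(k_*)$ on $[g(k_*),\phi(k_*)]$. Hence $c_0<g(k_*)$. Subtracting a constant from $\omega$, we may assume that
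\[
\omega(c_0)=0>R(k_*).
\]
From any level $k>0$ with $g(k)\ge c_0$ one can consume $c_0$ forever: follow a nondecreasing solution of $\dot y=g(y)-c_0$, stopped if it reaches a zero of $g-c_0$. This has nonnegative payoff on every time interval.

Put $\Delta=t_2-t_1$ and let $t_3\ge t_2$ be the last time at which $x=k_*$. Running a piece of $x$ earlier by $\Delta$ multiplies its payoff by $e^{\lambda\Delta}\ge1$.

\emph{Case 1: $x\le k_*$ on $[t_3,T]$.} Let $t_4\ge t_3$ be the last time at which $g(x)\ge c_0$. After $t_4$ we have $\phi(x)=g(x)+\sigma x<\phi(k_*)$, so $\Omega(x,c_x)\le0$. By optimality the payoff of $x$ on $[t_2,T]$ is nonnegative. Hence so is its payoff on $[t_2,t_4]$. Delete the rest, run the piece on $[t_2,t_4]$ earlier by $\Delta$, and then consume $c_0$. This strictly increases $J$, a contradiction.

\emph{Case 2: $t_3<T$ and $x>k_*$ on $(t_3,T]$.} Let
\[
\bar k=\inf\{k>k_*: g(k)\ge0,\ R(k)\ge0\}\in(k_*,\infty].
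\]
Since $g(k)=c_0$ implies $R(k)\ge0$, we have $g>c_0$ and $R<0$ on $[k_*,\bar k)$. We claim that
\begin{equation}\label{nonpos}
\omega\le0\ \text{ on }[0,\phi(k)]\qquad\text{for all }k\in[k_*,\bar k).
\end{equation}
Indeed, suppose $\omega(c)>0$ with $c\le\phi(k)$. Then $c>\phi(k_*)>g(k_*)$. If $g(k)\le c$, the concavity of $\Omega(k,\cdot)$ on $[c_0,c]$ gives $R(k)\ge0$. If $g(k)>c$, some $k'\in(k_*,k)$ has $g(k')=c$, and then $R(k')>0$. Both are impossible.

Let $y$ be the path that starts from $k_*$, consumes $c_0$, and stays at $\bar k$ if it gets there. Its payoff is nonnegative on every interval. If the payoff of $x$ on $[t_2,t_3]$ is negative, switch from $x$ to $y$ at time $t_1$. Otherwise delete the rest, run the piece on $[t_2,t_3]$ earlier by $\Delta$, and start $y$ at time $t_3-\Delta$. In both cases the payoff on $[t_1,t_3]$ strictly increases, and the new path is above $x$ at time $t_3$.

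Continue along $y$ until it meets $x$, or until $T$, and follow $x$ afterwards. From $t_3$ up to that moment we have $k_*\le x<y\le\bar k$, so the discarded payoff is nonpositive by \eqref{nonpos}. Again $J$ strictly increases, a contradiction.
\end{proof}

\begin{definition}
A level $k_*>0$ is \emph{flexible} if, for some $\delta\in(0,k_*)$, the inequalities $\phi\ge\phi(k_*)$ and $G\ge G(k_*)$ both hold on $[k_*-\delta,k_*]$, or both hold on $[k_*,k_*+\delta]$.
\end{definition}

\begin{theorem}\label{exist}
Under \textup{(H)}, one has $\sup I=\max J$. If, in addition, every $k>0$ with $g(k)>0$ is flexible or satisfies $R(k)=\omega(g(k))$, then $(GP)$ has a global solution for all $k_0$ and $T$.
\end{theorem}

\begin{proof}
Let $y$ be given by Theorem~\ref{onerest}. If $I(y)=J(y)$, we are done. Otherwise its exceptional rest $[t_1,t_2]$ is at a level $k_*$ with $\omega(g(k_*))<R(k_*)$. Let $L$ be the chord at $(k_*,g(k_*))$. Its endpoints satisfy $0\le c_-<g(k_*)<c_+\le\phi(k_*)$, and its slope $p$ is nonnegative by Lemma~\ref{slope}.

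Fix a side of $k_*$ and let $N_\varepsilon$ be $[k_*,k_*+\varepsilon]$ or $[k_*-\varepsilon,k_*]$ accordingly. For small $\varepsilon$ we have $c_-<g<\min\{c_+,\phi\}$ on $N_\varepsilon$. Make a round trip from $k_*$ across $N_\varepsilon$, consuming $c_-$ on the way up and $\min\{c_+,\phi(k)\}$ on the way down. Its duration
\[
\int_{N_\varepsilon}\Big(\frac1{g-c_-}+\frac1{\min\{c_+,\phi\}-g}\Big)dk
\]
is continuous and strictly increasing in $\varepsilon$, and tends to $0$ with $\varepsilon$. So for large $n$ it equals $(t_2-t_1)/n$ at some $\varepsilon_n$, and $\varepsilon_n\to0$.

Let $y_n$ be obtained from $y$ by replacing the rest with $n$ such trips. Formula \eqref{parts} with $m=1$ and $M(k)=k-k_*$ gives
\begin{equation}\label{loops}
\int_{t_1}^{t_2}e^{-\lambda t}L(c_{y_n})\,dt=\int_{t_1}^{t_2}e^{-\lambda t}\big[R(k_*)+p\,(G(y_n)-G(k_*))\big]dt .
\end{equation}
Since $\omega(c_\pm)=L(c_\pm)$, the difference $\omega(c_{y_n})-L(c_{y_n})$ tends to $0$ uniformly on $[t_1,t_2]$. Hence $I(y_n)\to J(y)$, which proves the first assertion.

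Under the additional hypothesis, $k_*$ is flexible. Use the side on which $\phi\ge\phi(k_*)$ and $G\ge G(k_*)$. For large $n$ we then have $c_{y_n}\in\{c_-,c_+\}$ on $[t_1,t_2]$, and \eqref{loops} yields $I(y_n)\ge J(y)$. So $y_n$ solves $(GP)$.
\end{proof}

For concave $\omega$ one has $R(k)=\omega(g(k))$ whenever $g(k)\ge0$. Thus Theorem~\ref{exist} contains \cite[Theorem~3.1]{Huong}. We turn to the counterexamples.

\begin{definition}
A level $k_*>0$ with $g(k_*)>0$ is a \emph{bottleneck} if there are $\eta>0$ and an open interval $N\subset(0,\infty)$ containing $k_*$ such that, for $k\in N$,
\begin{equation}\label{bottle}
\phi(k)\le\phi(k_*)-\eta(k_*-k)\ \text{ if }k<k_*,\qquad G(k)<G(k_*)\ \text{ if }k>k_* .
\end{equation}
\end{definition}

Just below a bottleneck, the consumption $\phi(k_*)$ is out of reach. Just above it, the extra capital does not earn the rate $\sigma+\lambda$.

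\begin{theorem}\label{nonexist}
Let $k_*$ be a bottleneck. Suppose that all trajectories with $k_0=k_*$ stay in $N$ on $[0,T]$, as is the case for small $T$. Then, for all sufficiently large $\beta$, the problem $(GP)$ with $k_0=k_*$ and the continuous, strictly increasing utility
\[
\omega(c)=c\,\big(\min\{1,\,c/\phi(k_*)\}\big)^{\beta-1}
\]
has no global solution.
\end{theorem}

\begin{proof}
Put $g_*=g(k_*)$ and $B=(\beta-1)\eta/\phi(k_*)$. Take $\beta$ so large that
\begin{equation}\label{large}
B>\frac{\rho}{g_*},\qquad \phi(k_*)\int_0^Te^{-Bk_*(1-e^{-\sigma t})}dt<g_*\int_0^Te^{-\lambda t}dt .
\end{equation}
On $N$, define $m(k)=(\phi(k)/\phi(k_*))^{\beta-1}$ for $k\le k_*$ and $m(k)=1$ for $k\ge k_*$. Then $\Omega(k,c)\le m(k)c$. Equality holds for $k\le k_*$, because $\omega$ is then convex on $[0,\phi(k)]$.

Let $M(k)=\int_{k_*}^km$, $Q=mg-\lambda M$, and $D=g_*-Q$. By \eqref{parts}, every trajectory satisfies
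\begin{equation}\label{hat}
I(x)\le\widehat J(x):=\int_0^Te^{-\lambda t}m(x)c_x\,dt
=\int_0^Te^{-\lambda t}\big(g_*-D(x)\big)dt-e^{-\lambda T}M(x(T)).
\end{equation}

We have $D(k_*)=0$, and we claim that $D>0$ elsewhere on $N$. For $k>k_*$, $D(k)=G(k_*)-G(k)>0$. For $k=k_*-d$ with $d>0$, \eqref{bottle} gives $m(k)\le e^{-Bd}$ and $g(k)\le g_*+\sigma d$. Since $de^{-Bd}\le(1-e^{-Bd})/B$,
\[
-D(k)\le e^{-Bd}(g_*+\sigma d)-g_*+\lambda\frac{1-e^{-Bd}}B\le(1-e^{-Bd})\Big(\frac\rho B-g_*\Big)<0 .
\]

Suppose that $x$ solves $(GP)$. Define $\tau\in[0,T]$ by $k_*e^{-\sigma(T-\tau)}=\min\{x(T),k_*\}$. Let $z$ be the trajectory equal to $k_*$ on $[0,\tau]$ and to $k_*e^{-\sigma(t-\tau)}$ on $[\tau,T]$. For $k\in N$ with $k\le k_*$, put
\[
\zeta(k)=\tau+\frac1\sigma\ln\frac{k_*}k,\qquad W(k)=\int_k^{k_*}\frac{e^{-\lambda\zeta(v)}D(v)}{\sigma v}\,dv ,
\]
and put $W(k)=0$ for $k\ge k_*$. Then $W$ is continuously differentiable, and
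\[
W(x(T))=W(z(T))=\int_0^Te^{-\lambda t}D(z)\,dt .
\]
It follows from \eqref{hat} that
\begin{equation}\label{diff}
\widehat J(z)-\widehat J(x)=e^{-\lambda T}\big[M(x(T))-M(z(T))\big]+\int_0^T\Big[e^{-\lambda t}D(x)-\frac d{dt}W(x)\Big]dt .
\end{equation}
The first term on the right is nonnegative. The integrand is positive where $x>k_*$ and zero where $x=k_*$. Where $x<k_*$, it equals
\[
D(x)\Big[e^{-\lambda t}-e^{-\lambda\zeta(x)}\,\frac{-\dot x}{\sigma x}\Big].
\]
At such times $\zeta(x(t))\ge t$. This is clear if $\tau=T$, and otherwise it follows from $x(t)\le x(T)e^{\sigma(T-t)}=k_*e^{-\sigma(t-\tau)}$. As $-\dot x\le\sigma x$, the integrand is nonnegative there, and it can vanish only if $\dot x=-\sigma x$.

Using Theorem~\ref{exist}, we get
\[
J(z)\le\max J=I(x)\le\widehat J(x)\le\widehat J(z)=J(z),
\]
so equality holds throughout. Almost everywhere on $\{x=k_*\}$ we have $c_x=g_*$, and $\omega(g_*)<g_*$. Thus $I(x)=\widehat J(x)$ forces this set to be null. Now \eqref{diff} forces $\dot x=-\sigma x$ a.e., that is, $x(t)=k_*e^{-\sigma t}$. Then $\omega(c_x)=m(x)\phi(x)$, and \eqref{large} gives $I(x)<g_*\int_0^Te^{-\lambda t}dt$. The last number is the value of $J$ at the constant trajectory. This contradicts $I(x)=\max J$.
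\end{proof}

Together, the last two theorems settle the question for every production function.

\begin{theorem}\label{main}
Let $\phi:\R_+\to\R_+$ be continuous with $\limsup_{k\to\infty}\phi(k)/k<\infty$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $(GP)$ has a global solution for all continuous $\omega$ and all $k_0,T>0$;
\item[\rm(b)] $(GP)$ has a global solution for all continuous, strictly increasing $\omega$ and all $k_0,T>0$;
\item[\rm(c)] $\phi$ has no bottleneck;
\item[\rm(d)] $\phi$ satisfies condition \textup{(S)}.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) follows from Theorem~\ref{nonexist}.

Assume (d), and let $k>0$ satisfy $g(k)>0$. Then $k\le a_1$ or $k\ge a_2$. In the first case $\phi\ge\phi(k)$, and hence $G\ge G(k)$, to the left of $k$. In the second case $G\ge G(k)$, and hence $\phi\ge\phi(k)$, to the right of $k$. So $k$ is flexible, and Theorem~\ref{exist} gives (a).

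Assume (c), and let $(l,r)$ be a component of the open set $\{k>0:g(k)>0\}$. We claim that it contains no points $k_1<k_2\le k_3<k_4$ with
\[
\phi(k_1)<\phi(k_2),\qquad G(k_3)>G(k_4).
\]
Suppose that it does. Choose $\eta\in(0,\rho)$ such that $\psi(k)=\phi(k)-\eta k$ satisfies $\psi(k_1)<\psi(k_2)$. Let $k_5$ be the largest maximizer of $G$ on $[k_3,k_4]$, so that $k_5<k_4$. Let $k_*$ maximize $\psi$ on $[k_1,k_5]$. Then $k_*>k_1$, and the first inequality of \eqref{bottle} holds on $[k_1,k_*)$. If $k_*=k_5$, the second one holds on $(k_*,k_4]$. If $k_*<k_5$, it holds on $(k_*,k_5]$, since $G(k)=\psi(k)-(\rho-\eta)k$. Thus $k_*$ is a bottleneck, contrary to (c).

Let $b$ be the infimum of those $k_2\in(l,r)$ for which $\phi(k_1)<\phi(k_2)$ for some $k_1\in(l,k_2)$, with $b=r$ if there are none. Then $\phi$ is nonincreasing on $(l,b)$ and, by the claim, $G$ is nondecreasing on $(b,r)$. We note two consequences.
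\begin{itemize}
\item If $b<r$, then $g(k)=G(k)+\lambda k$ is positive and nondecreasing on $(b,r)$. Hence $r=\infty$.
\item If $l>0$, then $\phi(l)=\sigma l<\phi(k)$ for all $k\in(l,r)$. Hence $b=l$, and so $r=\infty$.
\end{itemize}
Let $a_1$ be the number $b$ of the component with $l=0$, or $0$ if there is no such component. Let $a_2$ be the number $b$ of the component with $b<r$, or $\infty$ if there is no such component. Then $a_1\le a_2$, no component meets $(a_1,a_2)$, and (S) holds.
\end{proof}

For concave $\phi$, the setting of \cite[Theorem~3.2]{Huong}, the criterion is simpler and applies to each horizon separately.

\begin{theorem}\label{concave}
Let $\phi:\R_+\to\R_+$ be continuous and concave, and fix $T>0$. Then $(GP)$ has a global solution for all continuous $\omega$ and all $k_0>0$ if and only if
\[
\phi\text{ is constant},\quad\text{or}\quad\phi(k)\le\sigma k\text{ for all }k,\quad\text{or}\quad\lim_{k\to\infty}\frac{\phi(k)}k\ge\sigma+\lambda .
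\]
\end{theorem}

\begin{proof}
The function $\phi$ is nondecreasing. The ratio $\phi(k)/k$ is nonincreasing, and its finite limit is a lower bound for all difference quotients of $\phi$. So each of the three conditions implies (S). Conversely, assume (S). If $a_1>0$, then $\phi$ is constant near $0$, hence everywhere. If $a_1=0<a_2$, then $\phi(k)/k\le\sigma$ near $0$, hence everywhere. If $a_2=0$, the third condition holds.

By Theorem~\ref{main}, it remains to find a counterexample with the given $T$ when $\phi$ has a bottleneck. Since $\phi(k)-\eta k$ and $G$ are concave, the inequalities \eqref{bottle} extend to $N=(0,\infty)$. So Theorem~\ref{nonexist} applies for every $T$.
\end{proof}

\section{Typical Problems with Nonconcave Utility}

Let $\phi(k)=Ak^\alpha$ with $A>0$ and $\alpha\in(0,1]$. For these functions we show that nonexistence does not depend on a special choice of the initial capital.

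Suppose that $\omega$ is strictly convex, with $\omega(0)=0$, and is positive and continuously differentiable on $(0,\infty)$. Then $\Omega(k,c)=m(k)c$, where $m(k)=\omega(\phi(k))/\phi(k)>0$. Let $M$ be a primitive of $m$ and $Q=mg-\lambda M$. By \eqref{parts},
\begin{equation}\label{JQ}
J(x)=M(k_0)-e^{-\lambda T}M(x(T))+\int_0^Te^{-\lambda t}Q(x)\,dt .
\end{equation}
Consider the situation where, for some $k_*>0$,
\begin{equation}\label{uni}
g>0\text{ on }(0,k_*],\qquad Q'>0\text{ on }(0,k_*),\qquad Q'<0\text{ on }(k_*,\infty).
\end{equation}
Let $\xi$ be the path that moves from $k_0$ to $k_*$, with $s=1$ if $k_0<k_*$ and $s=0$ if $k_0>k_*$, and then stays at $k_*$. Denote its arrival time by $t_*$. For $\tau\in[0,T]$, let $z_\tau$ follow $\xi$ up to time $\tau$ and use $s=0$ afterwards. Put $j(\tau)=J(z_\tau)$. Differentiating \eqref{JQ} gives, for $\tau\ne t_*$,
\begin{equation}\label{jprime}
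j'(\tau)=e^{-\lambda\tau}\big(\dot\xi(\tau)+\sigma\xi(\tau)\big)\Psi(\xi(\tau),T-\tau),
\end{equation}
where
\[
\Psi(k,d)=\int_0^de^{-\rho r}Q'(ke^{-\sigma r})\,dr-e^{-\rho d}m(ke^{-\sigma d}).
\]

\begin{lemma}\label{mrap}
Under \eqref{uni}, $(GP)$ has a global solution if and only if $j$ attains its maximum over $[0,T]$ at some $\tau\le t_*$. In particular, there is no solution if $T>t_*$ and $\Psi(k,d)>0$ for all $k\in[\min\{k_0,k_*\},k_*]$ and $d\ge T-t_*$.
\end{lemma}

\begin{proof}
Let $x$ maximize $J$, and put $u(t)=\max\{k_*,k_0e^{-\sigma t}\}$. The function $\min\{x,u\}$ is a trajectory. By \eqref{JQ} and \eqref{uni}, it is strictly better than $x$ unless $x\le u$. So $x\le u$, and this gives $x\le\xi$. Indeed, $u=\xi$ if $k_0\ge k_*$, while for $k_0<k_*$ we have $x\le k_*$ and $\int_{k_0}^{x(t)}dk/g(k)\le t$.

Since $z_0(T)\le x(T)\le z_T(T)$, there is $\tau$ with $z_\tau(T)=x(T)$. As $x\le\xi$ and $x(t)e^{\sigma t}$ is nondecreasing, $x\le z_\tau$. Where $z_\tau>k_*$ we have $z_\tau=k_0e^{-\sigma t}\le x$, so the two agree there. Hence $Q(x)<Q(z_\tau)$ wherever they differ, and \eqref{JQ} forces $x=z_\tau$.

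By Theorem~\ref{exist}, the solutions of $(GP)$ are the maximizers of $J$ at which $I=J$. Since $\omega$ is strictly convex and $0<g(k_*)<\phi(k_*)$, we have $I(z_\tau)=J(z_\tau)$ exactly when $\tau\le t_*$. This proves the first assertion. Under the hypothesis of the second, \eqref{jprime} shows that $j$ is nondecreasing on $[0,t_*]$ (constant if $k_0>k_*$) and has a positive right derivative at $t_*$.
\end{proof}

For the AK function, one smooth utility serves as a counterexample whenever any exists.

\begin{theorem}
Let $\phi(k)=Ak$.
\begin{itemize}
\item[\rm(a)] If $A\le\sigma$ or $A\ge\sigma+\lambda$, then $(GP)$ has a global solution for all continuous $\omega$ and all $k_0,T>0$.
\item[\rm(b)] If $\sigma<A<\sigma+\lambda$ and $\omega(c)=ce^{-1/c}$, $\omega(0)=0$, then for each $k_0>0$ there is no global solution once $T$ is large enough.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (a) follows from Theorem~\ref{concave}. In (b) we have $\omega''(c)=c^{-3}e^{-1/c}>0$, $m(k)=e^{-1/(Ak)}<1$, and
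\[
Q'(k)=m(k)\Big[\frac{A-\sigma}{Ak}-(\rho-A)\Big].
\]
So \eqref{uni} holds with $k_*=(A-\sigma)/(A(\rho-A))$. On $[\min\{k_0,k_*\},k_*]$, the continuous function $k\mapsto\int_0^1e^{-\rho r}Q'(ke^{-\sigma r})\,dr$ has a minimum $\mu>0$. For these $k$ and $d\ge1$ we get $\Psi(k,d)\ge\mu-e^{-\rho d}$. Thus Lemma~\ref{mrap} applies for large $T$.
\end{proof}

For $\omega(c)=c^\beta$, a solution exists whenever $0<\beta\le1$ by \cite[Theorem~4.1]{Huong}. The next theorem decides all the cases with $\beta>1$.

\begin{theorem}
Let $\phi(k)=Ak^\alpha$ and $\omega(c)=c^\beta$ with $\beta>1$.
\begin{itemize}
\item[\rm(a)] If $\alpha=1$, then $(GP)$ has a global solution for all $k_0,T>0$.
\item[\rm(b)] If $0<\alpha<1$, put $\nu=\lambda+\sigma\alpha\beta$, $\kappa=\nu+\sigma(1-\alpha)$, and $k_*=(A\alpha\beta/\kappa)^{1/(1-\alpha)}$. Then $(GP)$ has a global solution if and only if
\[
T\le t_*+\frac1\nu\ln\frac{\kappa}{\sigma(1-\alpha)},
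\]
where
\[
t_*=\frac1{\sigma(1-\alpha)}\ln\frac{A-\sigma k_0^{1-\alpha}}{A-\sigma k_*^{1-\alpha}}\ \text{ if }k_0\le k_*,\qquad
t_*=\frac1\sigma\ln\frac{k_0}{k_*}\ \text{ if }k_0\ge k_* .
\]
\end{itemize}
\end{theorem}

\begin{proof}
With $\kappa$ defined by the same formula in both cases,
\[
m(k)=A^{\beta-1}k^{\alpha(\beta-1)},\qquad Q'(k)=m(k)\big(A\alpha\beta k^{\alpha-1}-\kappa\big).
\]

(a) By Theorem~\ref{concave} we may assume $A>\sigma$. The function $Q$ is monotone. Take the maximizer from Theorem~\ref{onerest}. Replace its exceptional rest, if any, by a round trip of the same duration, using $s=1$ upwards and $s=0$ downwards, on a side where $Q$ is not smaller. By \eqref{JQ} the new trajectory still maximizes $J$, and $I=J$ on it.

(b) Since $\kappa>\sigma\alpha\beta$, we have $\sigma k_*^{1-\alpha}<A$, and \eqref{uni} holds. When $s=1$, the function $v=x^{1-\alpha}$ satisfies $\dot v=(1-\alpha)(A-\sigma v)$. When $s=0$, we have $\dot x=-\sigma x$. These equations give the stated arrival time $t_*$. Direct integration yields
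\[
\frac{\Psi(k,d)}{m(k)}=\Big(\frac{k_*}k\Big)^{1-\alpha}\frac\kappa\nu\big(1-e^{-\nu d}\big)-1 .
\]
Let $d_*=\nu^{-1}\ln\big(\kappa/(\sigma(1-\alpha))\big)$. Then $\Psi(k,d)>0$ for $k\le k_*$ and $d>d_*$, while $\Psi(k_*,d)<0$ for $d<d_*$.

If $T>t_*+d_*$, there is no solution by Lemma~\ref{mrap}. If $T\le t_*$, the same lemma gives a solution. If $t_*<T\le t_*+d_*$, then $j$ decreases on $[t_*,T]$ by \eqref{jprime}, and the lemma again gives a solution.
\end{proof}

\section{Further Discussions}

\subsection{The criterion in terms of the production function}

Suppose that $\phi(k)=F(k,1)$, where the function $F:\R_+^2\to\R_+$ of capital and labor is continuous and concave and has constant returns to scale. Then $\phi(k)/k=F(1,1/k)\to F(1,0)$. The last condition in Theorem~\ref{concave} therefore reads
\[
F(1,0)\ge\sigma+\lambda .
\]
This is the non-strict form of the condition for sustained growth of Jones and Manuelli \cite{JM}. It holds, for example, for the strictly concave function $\phi(k)=Ak+k^\alpha$ with $A\ge\sigma+\lambda$ and $0<\alpha<1$. If labor is essential, that is, $F(1,0)=0$, the concavity of $\omega$ can be dropped only when output does not depend on capital or when no positive consumption can be sustained at a constant level of capital.

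\subsection{Prescribed horizons}

For nonconcave $\phi$, the counterexample of Theorem~\ref{nonexist} may require a short horizon, since over a long one the economy may leave the bottleneck for a distant, more productive region. Theorem~\ref{concave} removes this restriction for concave $\phi$. We have not settled the following intermediate case.

\medskip
\noindent\textbf{Open question:} \emph{Let $\phi$ satisfy \textup{(H)}, vanish at $0$, and violate \textup{(S)}. Given any $T>0$, are there a continuous utility and an initial capital for which $(GP)$ has no global solution?}

\end{document}
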